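# LAYERWIDTH OVER TIME: A Sharp Factor of Two for Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the layerwidth of a dynamic Bayesian network as its time horizon grows. First, we show that computing the limiting layerwidth is PSPACE-complete, and that approximating it within any factor below 2 is PSPACE-hard. Then we prove that this threshold is exact. Any layer decomposition of width $w$ of polynomially many time slices can be spliced, in polynomial time, into a periodic decomposition of width at most $2w$, so an NP oracle suffices for a 2-approximation. Any smaller factor can require an exponential horizon or an exponential period. Finally, we contrast layerwidth with treewidth and bandwidth. With $n$ variables per slice, it either stays at most $n^2$ or grows linearly with the horizon, and a polynomial-time test tells which.

## 1 INTRODUCTION

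Eiter and Lukasiewicz [4] showed that several queries about causes and explanations become tractable when a causal diagram can be cut into a suitable chain of small blocks. Hopkins [6] named the smallest achievable block size the *layerwidth* of a directed acyclic graph (DAG). He proved that computing it is NP-hard, gave a branch-and-bound algorithm, and compared it with treewidth and bandwidth. He closed by suggesting dynamic Bayesian networks as a possible application.

That suggestion raises several questions. A dynamic network is a finite template that can be unrolled for any number of steps. Does its layerwidth stay bounded? If so, how far must we unroll it to learn the bound? And can a good decomposition of a short stretch be reused for all time?

To our knowledge these questions have not been studied, but two lines of work come close. Orlin [9] showed that the periodic versions of many NP-complete problems are PSPACE-complete. Marathe, Hunt, Stearns and Radhakrishnan [8] showed that for problems such as independent set, one can nevertheless solve short stretches separately and lose only a factor $1+\varepsilon$. Their method deletes the nodes between stretches, which a layer decomposition cannot do. In the second line of work, Bilmes and Bartels [1] construct repeating triangulations of dynamic networks. They note that one could instead triangulate a long unrolling and look for a repeating section, but that there may be none.

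In this paper, we show that a layer decomposition can be made to repeat even when it has no repeating section, and that the price is exactly a factor of 2. We begin by restating layer decompositions as integer labelings. We then prove that every factor below 2 is PSPACE-hard to achieve and can require exponentially many slices. Next we give the splicing algorithm that achieves the factor 2 from polynomially many slices (Theorem 4, our main result), along with a test for bounded layerwidth. We finish by comparing layerwidth with treewidth and bandwidth.

## 2 DYNAMIC NETWORKS AND LAYER DECOMPOSITIONS

A *layer decomposition* [4, 6] of a finite DAG is an ordered partition $(B^0,\dots,B^k)$ of its nodes into *blocks*, together with *interfaces* $S^i\subseteq B^i$. Writing $S^{-1}=B^{k+1}=\emptyset$, we require for every $i$ that:

(a) no arrow joins $B^0\cup\dots\cup B^{i-1}\cup(B^i\setminus S^i)$ and $B^{i+1}\cup\dots\cup B^k$;

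(b) all children of nodes of $S^i$ lie in $(B^i\setminus S^i)\cup S^{i-1}$;

(c) all parents of nodes of $S^i$ lie in $B^{i+1}$.

The *width* is the size of the largest block, and the *layerwidth* $\mathrm{lw}(G)$ is the least width of a layer decomposition of $G$. As in [6], we do not prescribe the positions of any query variables.

An equivalent description is easier to work with. A *layering* of a finite or infinite DAG is an integer-valued function $b$ on its nodes that satisfies the following *constraints*:

L1. $b(x)\le b(y)\le b(x)+1$ for every arrow $x\to y$.

L2. $b(x)=b(x')$ whenever $x$ and $x'$ have a common child.

The sets $b^{-1}(i)$ are its *layers*, and its width is the supremum of their sizes.

**Lemma 1** *The layerwidth of a finite DAG is the least width of a layering.*

**Proof** Take a layer decomposition and an arrow from $x\in B^i$ to $y\in B^j$. If $y\in S^j$, then $i=j+1$ by (c). If $y\notin S^j$, then (a) gives $i\le j$. Here $i<j$ would force $x\in S^i$ by (a) and contradict (b), so $i=j$. Hence setting $b=-i$ on $B^i$ gives a layering.

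Conversely, list the nonempty layers of a layering in decreasing order as $B^0,\dots,B^k$. Let $S^i$ consist of the nodes of $B^i$ with a parent outside $B^i$. All parents of $S^i$ then lie in $B^{i+1}$, and all parents of $B^i\setminus S^i$ lie in $B^i$. This gives (a)–(c). ∎

In particular, layerwidth cannot increase on passing to a subgraph, and the layerwidth of a disjoint union is the maximum over its parts.

Every constraint consists of inequalities $b(y)\le b(x)+a$ with $a\in\{0,1\}$. This gives a *closure property*. If $b$ and $b'$ satisfy a set of constraints, then so do $\min(b,b')$ and $\max(b,b')$. So does $\phi\circ b$, for any $\phi:\mathbb Z\to\mathbb Z$ with $\phi(y+1)-\phi(y)\in\{0,1\}$ for all $y$.

The structure of a dynamic Bayesian network is given by a *template* $\Gamma=(V,A_0,A_1)$. Here $V$ is a set of $n$ *variables*, $A_0,A_1\subseteq V\times V$, and $(V,A_0)$ is acyclic. The DAG $G_\infty$ has node set $V\times\mathbb Z$, and an arrow $(u,t)\to(v,t+\tau)$ for each $(u,v)\in A_\tau$ and each $t$. The set $V\times\{t\}$ is the *slice* at *time* $t$. The *unrolling* $G_T$ is the subgraph induced by times $1,\dots,T$. We study the *limiting layerwidth*

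$$\lambda(\Gamma)=\sup_T \mathrm{lw}(G_T).$$

A layering $b$ of $G_\infty$ has *period* $P\ge1$ if $b(v,t+P)-b(v,t)$ is the same for all $v$ and $t$.

We also view $\Gamma$ as a multigraph on $V$ in which the arcs of $A_\tau$ have *lag* $\tau$. The lag of a walk is the sum of the lags of its arcs, negated for arcs traversed backwards. We call $\Gamma$ *connected* if $G_\infty$ is weakly connected. The standard description of the components of a periodic graph [10] lets us concentrate on this case.

**Lemma 2** *From $\Gamma$ we can compute in polynomial time a list of finite DAGs and connected templates, each with at most $n$ nodes or variables, such that $\lambda(\Gamma)$ is the largest of their layerwidths and limiting layerwidths. Each listed DAG is isomorphic to a subgraph of $G_n$. The $T$-step unrolling of each listed template is isomorphic to a subgraph of $G_{nT}$.*

**Proof** Take a weak component $U$ of the multigraph $\Gamma$ and a spanning tree of it rooted at $u$. Let $p(v)$ be the lag of the tree path from $u$ to $v$. Let $g\le n$ be the greatest common divisor of the lags of the fundamental cycles, with $g=0$ if none is nonzero. The components of $G_\infty$ over $U$ are the time translates of

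$$\{(v,t): v\in U,\ t-p(v)\in g\mathbb Z\}.$$

If $g=0$, this is a connected DAG with $|U|$ nodes, so it spans at most $n$ slices. If $g\ge1$, group the slices $g$ at a time. The component has one copy of each $v\in U$ in each group, and is invariant under translation by $g$. Its arrows stay within a group or lead to the next one. It is therefore the infinite unrolling of a connected template on $U$. List one such DAG or template for each $U$. ∎

Throughout the paper, let $K=3n^2$.

**Lemma 3** *If $\Gamma$ is connected, then any two nodes of $G_\infty$ whose times differ by at most 1 are joined by an undirected path of length at most $K$.*

**Proof** Some undirected cycle $C$ of $\Gamma$ has lag $a$ with $1\le a\le n$. Reducing times modulo $a$ turns $G_\infty$ into a connected graph on $na$ nodes. So if the second node is $(v,t)$, the first is joined to some $(v,t+ja)$ by a walk of length at most $na-1$. Then $|ja|\le na$, so $|j|\le n$. From there, walk to $C$, go around it $|j|$ times in the appropriate direction, and walk back. This reaches $(v,t)$ in a total of at most $(n^2-1)+n^2+2(n-1)\le K$ steps. ∎

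For a connected template, a *strip* of length $T$ is an integer-valued function $b$ on $T$ consecutive slices such that:

- $b$ satisfies every constraint of $G_\infty$ between two nodes of these slices, even if their common child lies outside;
- $|b(x)-b(y)|\le K$ whenever the times of $x$ and $y$ differ by at most 1.

Each of these conditions involves at most two consecutive slices. A strip of length $T$ gives a layering of $G_T$. Conversely, by Lemma 3, a layering of $G_{T+2K}$ restricts to a strip on its middle $T$ slices. We fix a variable $v_0$ and call $\beta(t)=b(v_0,t)$ the *height* of slice $t$. In a strip of width at most $w$, at most $w$ slices have any given height.

## 3 COMPLEXITY RESULTS

Our decision problem is as follows.

**DYNAMIC LAYERWIDTH**
INSTANCE: Template $\Gamma$, positive integer $w$.
QUESTION: Is $\lambda(\Gamma)\le w$?

We take $w$ to be written in unary; Theorem 5 will show that this makes no difference. A *$\gamma$-approximation* is a value between $\lambda(\Gamma)$ and $\gamma\lambda(\Gamma)$.

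We reduce from the following problem, which Orlin [9] proved PSPACE-complete.

**PERIODIC 3SAT**
INSTANCE: A set of Boolean variables and a conjunction $\Phi$ of three-literal clauses. Each literal refers to the value of a variable at either the current or the previous step.
QUESTION: Does $\Phi$ have a two-way infinite run?

Here a *run* is a sequence of truth assignments in which every two consecutive assignments satisfy $\Phi$. If there are runs of every finite length, then some run repeats an assignment, and so there is a two-way infinite run.

The idea is to create nodes so heavy that no two can share a layer. They then behave like unit jobs on one machine with maximum delays between them. The same scheduling view is used for directed bandwidth in [2].

Suppose that $\Phi$ has $r\ge1$ variables and $k\ge1$ clauses. Each slice contains $Q=2r+3k$ root nodes, called *jobs*, arranged in *cells*. First come $r$ cells $\{x,\bar x\}$, one for each variable. Then come $k$ cells $\{c_1,c_2,c_3\}$, one for each clause. Reading slice after slice puts all cells in a single sequence. For a job $x$ at time $t$, let $a(x)$ be $Qt$ plus the number of jobs in earlier cells of that slice.

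A *link* of length $\ell$ from job $x$ to job $y$ consists of a new directed path $x\to z_1\to\dots\to z_\ell$ in the slice of $x$, and a new sink with parents $z_\ell$ and $y$ in the slice of $y$. It forces

$$0\le b(y)-b(x)\le \ell. \tag{1}$$

Conversely, if (1) holds, we can extend $b$ to the link by setting $b(z_i)=\min(b(x)+i,b(y))$ and putting the sink in the layer of $y$. We add two kinds of link.

- For consecutive cells $C,C'$, link every $x\in C$ to every $y\in C'$, with length $|C|+|C'|-1$.
- For each clause job $c_j$, let $x$ be the job of the $j$th literal of the clause, in the current or previous slice as appropriate. Link $x$ to $c_j$, with length $a(c_j)-a(x)+1$.

The links use $L=O(Q^2)$ nodes per slice. Finally, fix an integer $W\ge2$. Give each job $x$ a *ballast* in its own slice, consisting of $W-1$ new roots and a new sink whose parents are these roots and $x$.

This defines a connected template $\Gamma(\Phi,W)$ with $n=Q(W+1)+L$ variables. Its limiting layerwidth is finite, since putting all jobs of time $t$ in layer $t$ satisfies (1) for every link.

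**Theorem 1** *The unrollings of $\Gamma(\Phi,W)$ have the following properties.*

*(i) If $\Phi$ has a run of length $T+1$, then $\mathrm{lw}(G_T)\le W+2L+1$.*

*(ii) If $b$ is a layering of $G_T$ of width less than $2W$, then declaring $x$ true at time $t$ exactly when $b(x,t)>b(\bar x,t)$ gives a run of length $T$.*

**Proof** Call $o(x)=b(x)-a(x)$ the *offset* of job $x$. For a link from a literal job $x$ to a clause job $c_j$, the upper bound in (1) reads

$$o(c_j)\le o(x)+1. \tag{2}$$

(i) Index the run by $0,\dots,T$. Give true literals offset 1 and false literals offset 0. In each clause cell use the offsets $0,1,2$, giving 2 to a job whose literal is true. The jobs then lie in distinct layers and (1) holds for every link. Extend $b$ to the links as above. If only one job of a link lies in $G_T$, put what remains of the link in that job's layer. Put each ballast in the layer of its job.

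A link node at time $t$ now has a value in $[Qt,Qt+2Q-1]$, so each layer contains at most $2L$ link nodes. It contains at most $W+1$ other nodes.

(ii) By L2, each job shares its layer with $W-1$ roots of its own. So the jobs lie in distinct layers. For consecutive cells $C,C'$, the links then force $C\cup C'$ to fill an interval of $|C|+|C'|$ layers, with $C$ first. After adding a constant to $b$, every cell $C$ therefore has offsets $0,\dots,|C|-1$, and the true literals are those with offset 1. At each time $t\ge2$, every clause has a job of offset 2. By (2), the literal of that job is true. ∎

This gives hardness. Membership in PSPACE needs some care, because a layering may double back in time, so that one layer contains nodes from distant slices. We use a crossing-sequence argument in the style of Hennie [5], followed by a sweep like that of Saxe's bandwidth algorithm [11].

**Theorem 2** *DYNAMIC LAYERWIDTH is PSPACE-complete. For every constant $1\le\gamma<2$, computing a $\gamma$-approximation is PSPACE-hard, even for connected templates of finite limiting layerwidth.*

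**Proof** Choose $W=O(L)$ with $\gamma(W+2L+1)<2W$. By Theorem 1, the limiting layerwidth of $\Gamma(\Phi,W)$ is at most $W+2L+1$ if $\Phi$ has a two-way infinite run, and at least $2W$ otherwise. This proves both hardness claims.

For membership, finite DAGs can be handled in NP, so by Lemma 2 we may assume that $\Gamma$ is connected. Regard a strip $b$ of width at most $w$ as a word whose letters are the vectors $b(\cdot,t)$. Relative to an integer $i$, call a letter *low* if its height is below $i-K$, *high* if its height is above $i+K$, and *near* otherwise. All entries of a low letter are below $i$, and all entries of a high letter are above $i$. A low letter is never adjacent to a high one.

The *type* of $i$ is the word obtained by subtracting $i$ from the near letters, and replacing each maximal stretch of low or high letters by a single symbol $-$ or $+$. There are at most $w(2K+1)$ near letters, so the number of types is at most

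$$Z=\big((4K+1)^n+3\big)^{2w(2K+1)+1}.$$

Suppose the strip has length at least $T^*=wZ+1$. Then it has more than $Z$ distinct heights. Hence it has heights $h<h'$ such that $i=h+K$ and $j=h'+K$ have the same type. Put $b'=b+(j-i)$, so that $j$ has the same type in $b$ and in $b'$. Relative to $j$, replace each maximal high stretch of $b$ by the corresponding stretch of $b'$.

Any two consecutive letters of the new word are consecutive in $b$ or in $b'$, so it is a strip. Its layers up to $j$ have the same sizes as in $b$, and its layers above $j$ have the same sizes as in $b'$. Its length exceeds that of $b$ by the number of letters of $b$ with height in $[h,h')$, which is positive. Repeating this gives arbitrarily long strips of width at most $w$. Thus $\lambda(\Gamma)\le w$ if and only if there is a strip of length $T^*$ and width at most $w$.

A nondeterministic machine can test this in polynomial space. For each height $0,1,\dots,KT^*$ in turn, it guesses at most $w$ letters of that height, with all entries within $K$ of the height. It stamps each letter with a time in $[1,T^*]$, written in binary. It stores only the last $2K+1$ heights, and checks that:

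- no layer receives more than $w$ nodes;
- time 1 is used exactly once;
- for each letter with time $t$ and each $t'=t\pm1$ in $[1,T^*]$, exactly one letter whose height is within $K$ has time $t'$, and these two letters satisfy the strip conditions.

The last check gives a bijection between the letters with time $t$ and those with time $t+1$. So every time is used exactly once, and the letters form a strip. Conversely, every strip of length $T^*$ and width at most $w$ passes the checks once its least height is shifted to 0. Savitch's theorem completes the proof. ∎

The construction also gives lower bounds that need no complexity assumption.

**Theorem 3** *Fix $1\le\gamma<2$. For every $d\ge1$ there are connected templates $\Gamma$ and $\Gamma'$, with $O(d^3)$ variables and finite limiting layerwidth, such that:*

*(i) the unrollings of $\Gamma$ satisfy $\gamma\cdot\mathrm{lw}(G_T)<\lambda(\Gamma)$ for all $T<2^d$;*

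*(ii) every periodic layering for $\Gamma'$ of width at most $\gamma\lambda(\Gamma')$ has period at least $2^d$.*

**Proof** With auxiliary variables for the carries, $O(d)$ clauses can say that a $d$-bit counter increases by one at each step. Choose $W$ as in Theorem 2. Then $Q=O(d)$ and $L,W=O(d^2)$, so $n=O(d^3)$.

For $\Gamma$, forbid overflow. The longest run has length $2^d$, and (i) follows from Theorem 1.

For $\Gamma'$, count modulo $2^d$. There are runs of every length, so $\gamma\lambda(\Gamma')<2W$. By Theorem 1(ii), a layering of width less than $2W$ and period $P$ gives a run of period $P$. Hence $2^d$ divides $P$. ∎

## 4 COMPUTATION

We now show that all of these obstacles disappear at the factor 2.

Given a layering of a long stretch of time, we overlap its end with the beginning of a shifted copy, and take the minimum or maximum of the two on the overlap. If one copy overtakes the other there, this passes legally from the first copy to the second. If the two advance at the same rate, we slow one down by merging pairs of its layers. A merged layer could hold $3w$ nodes, with $2w$ from one copy and $w$ from the other. The key point is that the merges can always be placed where they cost at most $2w$.

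**Theorem 4** *Let $\Gamma$ be a connected template with $n$ variables, and let $T\ge10^6n^6w^3$. From any layering of $G_T$ of width at most $w$, we can compute a layering of $G_\infty$ of width at most $2w$ and period at most $T$, in time polynomial in $T$.*

**Proof** Set

$$S=12K,\qquad \ell=2(wS+1),\qquad m=K+S\ell,\qquad M=2w(m+S+K+1).$$

Since $K\ge3$, we have $M\le610K^2w^2$. So $T'=T-2K$ satisfies $T'/(2w)-1\ge10KM$.

*Step 1: choosing a window.* Restrict the given layering to a strip $b$ of length $T'$, with heights $\beta(t)$. Choose times $t_0,t_1$ that maximize

$$\beta(t_1)-\beta(t_0)-\frac{|t_1-t_0|}{2w}.$$

There are at least $T'/w$ distinct heights, so the maximum is at least $T'/(2w)-1\ge10KM$.

The rest of the proof uses only the closure property and the fact that constraints are invariant in time and involve at most two consecutive slices. These facts survive reversing time, so we may assume $t_0<t_1$. Translate times and values so that $t_0=0$ and $\beta(0)=0$. Write $N=t_1$ and $R=\beta(N)$, and discard the slices outside $[0,N]$. Then $R\ge10KM$, and $N\ge R/K\ge10M$.

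Comparing the pair $(0,N)$ with $(t,N)$ and with $(0,t)$ gives $t/(2w)\le\beta(t)\le R$. Consequently,

$$-K\le b\le R+K\ \text{ everywhere},\qquad b>m+S\ \text{ at all times } t\ge M. \tag{3}$$

Let $P=N-M$, and write $\sigma(v,t)=(v,t+P)$. For $0\le t\le M$ put $\delta(t)=\beta(t+P)-\beta(t)$. Every node $x$ at such a time $t$ satisfies

$$|b(\sigma x)-b(x)-\delta(t)|\le2K. \tag{4}$$

We will choose an integer $q\ge\delta(0)-6K$. Since $\delta(0)\ge R-KM$, any such $q$ is at least $R-2KM\ge0.8R$. Hence

$$q\ge8KM\qquad\text{and}\qquad 2q>R+2K. \tag{5}$$

*Step 2: splicing.* Suppose that $c:V\times[0,N]\to[-K,R+K]$ satisfies the constraints, that $1\le t^*\le M$, and that $\mu$ is either $\min$ or $\max$. Suppose also that

$$\mu\big(c(x),\,c(\sigma x)-q\big)=\begin{cases}c(\sigma x)-q&\text{for all $x$ at time }0,\\ c(x)&\text{for all $x$ at time }t^*.\end{cases} \tag{6}$$

Define $F(x)=\mu(c(x),c(\sigma x)-q)$ at times in $[0,t^*]$, and $F(x)=c(x)$ at times in $[t^*,P]$. The two definitions agree at time $t^*$, and $F(\sigma x)=F(x)+q$ for $x$ at time 0. We can therefore extend $F$ to all times by this last equation. By the closure property, the constraints hold on every two consecutive slices. So $F$ is a layering of $G_\infty$ with period $P$.

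Let $D=V\times[0,P-1]$. The size of layer $i$ of $F$ is the number of $x\in D$ with $F(x)\equiv i\pmod q$. For each $x\in D$, the value $F(x)$ is congruent to $c(x)$ or to $c(\sigma x)$. Distinct nodes of $D$ give distinct nodes in this way, because $\sigma x\notin D$. Thus

$$|F^{-1}(i)|\le\big|\{y: c(y)\equiv i \pmod q\}\big|. \tag{7}$$

By (5), the right-hand side counts at most two layers of $c$.

*Step 3: unequal rates.* Suppose that $|\delta(t^*)-\delta(0)|\ge4K$ for some $t^*\in[1,M]$. Take $c=b$. If $\delta(t^*)>\delta(0)$, take $q=\delta(0)+2K$ and $\mu=\min$. Otherwise take $q=\delta(0)-2K$ and $\mu=\max$. In both cases (4) gives (6), and (7) shows that $F$ has width at most $2w$.

*Step 4: equal rates.* Now suppose that $|\delta(t)-\delta(0)|<4K$ for all $t\in[0,M]$. Take $q=\delta(0)-6K$. On the overlap $O=V\times[0,M]$, which is contained in $D$, define $e(x)=b(\sigma x)-q-S$. By (4),

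$$b(x)-S\le e(x)\le b(x)\qquad\text{for all }x\in O. \tag{8}$$

We will make $S$ merges, and we first decide where. For $s=1,\dots,S$, define on $D$

$$h_s(x)=\begin{cases}\min\big(b(x)-s,\ e(x)\big)&\text{if }x\in O,\\ b(x)-q-S&\text{if }x\in D\setminus O.\end{cases}$$

Put $\tilde x=\sigma x$ for $x\in O$, and $\tilde x=x$ for $x\in D\setminus O$. This map is injective, and (8) gives

$$b(\tilde x)-q-2S\le h_s(x)\le b(\tilde x)-q-S.$$

So $h_s$ sends at most $w(\ell+S)$ nodes into any set of $\ell$ consecutive integers.

Split the interval $[K+(s-1)\ell+1,\ K+s\ell]$ into $\ell/2=wS+1$ pairs of consecutive integers. If $h_s$ sent at least $2w+1$ nodes into every pair, the total would be at least $w\ell+wS+1$, which is too many. Hence this interval contains a pair $\{i_s-1,i_s\}$ with

$$\big|h_s^{-1}(\{i_s-1,i_s\})\big|\le2w. \tag{9}$$

We have $K<i_1<\dots<i_S\le m$. Define

$$\phi(y)=y-|\{s: i_s+s\le y\}|.$$

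This function increases in steps of 0 or 1. The preimage of $i_s$ is $\{i_s+s-1,\ i_s+s\}$, and every other integer has exactly one preimage. Moreover $\phi(y)=y$ for $y\le K$, and $\phi(y)=y-S$ for $y\ge m+S$.

Take $c=\phi\circ b$, $t^*=M$ and $\mu=\min$. The function $c$ satisfies the constraints and has values in $[-K,R+K]$. By (3), $c=b-S$ at all times $t\ge M$. In particular, $c(\sigma x)-q=e(x)$ on $O$. By (8), we have $c=b\ge e$ at time 0 and $c=b-S\le e$ at time $M$. So (6) holds, and Step 2 gives a periodic layering $F$.

It remains to bound its width. If $i$ is congruent to no $i_s$ modulo $q$, then (7) counts at most two layers of $b$, so $|F^{-1}(i)|\le2w$. For the other layers, it suffices by (9) to show that

$$x\in D\ \text{ and }\ F(x)\equiv i_s\pmod q\quad\Longrightarrow\quad h_s(x)\in\{i_s-1,i_s\}.$$

Suppose first that $x\in O$. Both $F(x)$ and $i_s$ lie in $[-K-S,\ KM+K]$, an interval of length less than $q$ by (5). So $\min(c(x),e(x))=F(x)=i_s$. The inequality $c(x)\ge i_s$ gives $b(x)-s\ge i_s-1$. Together with $e(x)\ge i_s$, this gives $h_s(x)\ge i_s-1$. Furthermore, either $e(x)=i_s$, or $c(x)=i_s$ and therefore $b(x)-s\le i_s$. In both cases $h_s(x)\le i_s$.

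Suppose next that $x\in D\setminus O$. Then $F(x)=b(x)-S$, and (3) and (5) give $i_s\le m<F(x)<2q$. So $F(x)=i_s+q$, and $h_s(x)=i_s$.

Thus $F$ has width at most $2w$. Each choice above is a search through polynomially many candidates, and $F$ is specified by $P$, $q$ and its values on $D$. ∎

The horizon in Theorem 4 depends on $w$. To remove this dependence we need to know when $\lambda(\Gamma)$ is finite, and how large it can then be.

The *moral template* $\Gamma^{\mathrm m}$ is obtained from the multigraph $\Gamma$ as follows. For every two arcs $(u,v)\in A_\tau$ and $(u',v)\in A_{\tau'}$, add an arc $u\to u'$ of lag $\tau-\tau'$ and an arc $u'\to u$ of lag $\tau'-\tau$. Every arc $u\to v$ of $\Gamma^{\mathrm m}$ then has a lag $\tau\in\{-1,0,1\}$, and every layering of $G_\infty$ satisfies $b(u,t)\le b(v,t+\tau)$.

Call $\Gamma$ *conflicted* if some weak component of $\Gamma^{\mathrm m}$ contains both a directed cycle of positive lag and a directed cycle of negative lag. The Bellman–Ford algorithm tests this in polynomial time. The upper bound below uses shortest-path potentials, as in the retiming of circuits [7].

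**Theorem 5** *If $\Gamma$ is not conflicted, then $\lambda(\Gamma)\le n^2$. If $\Gamma$ is conflicted, then $(T-4n)/(2n^3)\le\mathrm{lw}(G_T)\le nT$ for every $T$.*

**Proof** The multigraphs $\Gamma$ and $\Gamma^{\mathrm m}$ have the same weak components, and we may treat these separately.

Suppose that a component has no directed cycle of negative lag. Let $\pi(v)$ be the least lag of a directed walk of $\Gamma^{\mathrm m}$ ending at $v$, allowing the empty walk. Then $1-n\le\pi(v)\le0$. Put $r(v,t)=t-\pi(v)$. For an arc $u\to v$ of lag $\tau$,

$$r(v,t+\tau)-r(u,t)=\tau+\pi(u)-\pi(v)\in[0,n].$$

Nodes with a common child are related by such arcs in both directions, so they have equal values of $r$. Hence $\lfloor r/n\rfloor$ is a layering. Each of its layers contains $n$ copies of each variable, so its width is at most $n^2$. If instead there is no directed cycle of positive lag, negate all lags and times in this argument.

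Now suppose that a component has a directed cycle of lag $a>0$ through $u$, and one of lag $-a'<0$ through $u'$. Then $a,a'\le n$. Take an undirected path of $\Gamma$ from $u$ to $u'$, and let $s$ be its lag. It has fewer than $n$ arcs, so $|s|<n$.

Let $b$ be a layering of $G_T$. Consider the times $t_j=2n+1+jaa'$, for $j\ge0$, that are at most $T-2n$. Following the two cycles and the path gives

$$b(u,t_0)\le b(u,t_j)\le b(u',t_j+s)+n-1\le b(u',t_0+s)+n-1\le b(u,t_0)+2n-2.$$

The margins of $2n$ slices ensure that every node used, including every common child, lies in $G_T$. So at least $(T-4n)/n^2$ nodes $(u,t_j)$ lie in at most $2n-1$ layers. This proves the lower bound, and the upper bound $nT$ is trivial. ∎

Combining the last two theorems gives the counterpart of Theorems 2 and 3.

**Theorem 6** *Let $\Gamma$ be a template that is not conflicted, and let $T_0=10^6n^{13}$. Then*

$$\mathrm{lw}(G_{T_0})\le\lambda(\Gamma)\le2\,\mathrm{lw}(G_{T_0}).$$

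*If $\Gamma$ is connected, then $G_\infty$ has a layering of width at most $2\,\mathrm{lw}(G_{T_0})$ and period at most $T_0$. For arbitrary templates, a 2-approximation of $\lambda(\Gamma)$ can be computed in polynomial time with an NP oracle.*

**Proof** Let $w=\mathrm{lw}(G_{T_0})$. By Theorem 5, $w\le n^2$. In the list of Lemma 2, each finite DAG has layerwidth at most $w$. So does the unrolling of each connected template for $10^6n^{12}\ge10^6n^6w^3$ steps. Theorem 4 now gives the first two claims.

For the last claim, output $\infty$ if $\Gamma$ is conflicted. Otherwise compute $w$ with the oracle and output $2w$. ∎

By Theorem 2, the same oracle cannot achieve any constant factor below 2 unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$.

Theorem 4 does not require its input layering to be optimal. It can be applied to the output of any algorithm for finite DAGs, including an interrupted run of the branch-and-bound algorithm of [6]. If that output has width above $n^2$, we use the layering of Theorem 5 instead.

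## 5 COMPARISON WITH OTHER DAG PROPERTIES

Treewidth and bandwidth are bounded on every dynamic network. List the slices in order, each in a topological order. Every arrow and every edge of the moral graph then spans at most $2n-1$ positions. So $G_T$ has bandwidth and treewidth at most $2n-1$, for all $T$.

Layerwidth can be unbounded with only two variables. Take the diagram of a moving average, with arrows $(X,t)\to(Y,t)$ and $(X,t)\to(Y,t+1)$. Consecutive copies of $X$ have a common child, so $\mathrm{lw}(G_T)\ge T$. Even when layerwidth is bounded, it can be much larger than a slice: the bound $n^2$ of Theorem 5 is asymptotically tight up to a factor of 2.

**Theorem 7** *For every even $n\ge6$ there is a connected template with $n$ variables and $n^2/2-n\le\lambda(\Gamma)\le n^2$.*

**Proof** Let $n=2k$. Take variables $x_1,\dots,x_k$, $y_1,\dots,y_{k-1}$ and $z$. The arcs of lag 1 are $x_i\to y_i$ for $i<k$. The arcs of lag 0 are $x_{i+1}\to y_i$ for $i<k$, together with $x_k\to x_1$, $z\to x_2$ and $z\to x_3$. The multigraph is weakly connected and its closed walk $z,x_2,y_2,x_3,z$ has lag 1, so the template is connected. Every directed cycle of $\Gamma^{\mathrm m}$ has lag 0 or $k-1$, so Theorem 5 gives $\lambda(\Gamma)\le n^2$.

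In any strip, L2 gives $b(x_1,t)=b(x_2,t+1)=\dots=b(x_k,t+k-1)$. By L1, it follows that $b(x_1,t+k-1)-b(x_1,t)\in\{0,1\}$. So the $nT$ nodes of a strip of length $T$ occupy at most $T/(k-1)+O(1)$ layers, where the constant depends only on $n$. Letting $T$ grow gives $\lambda(\Gamma)\ge n(k-1)=n^2/2-n$. ∎

Bandwidth also shows that the oracle in Theorem 6 cannot be removed unless P = NP. Dubey, Feige and Unger [3] proved that the bandwidth of an undirected tree is NP-hard to approximate within any constant, and this transfers routinely.

Given a tree of bandwidth $B$, replace each edge $xy$ by $x\to z\to s\leftarrow z'\leftarrow y$, where $z,z',s$ are new nodes. In a layering of width $w$, adjacent tree nodes lie in equal or consecutive layers, so $B\le2w-1$. Conversely, cut an optimal ordering of the tree into layers of $B$ consecutive nodes, and put $z,z',s$ in the later of the layers of $x$ and $y$. Two consecutive layers span fewer than $2B$ tree edges, so the width is at most $7B$. Since a finite DAG is a template with $A_1=\emptyset$, approximating $\lambda(\Gamma)$ within any constant is NP-hard.

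## 6 DISCUSSION

We have determined how much a short unrolling reveals about the layerwidth of a dynamic network. Whether the layerwidth stays bounded can be read from the template. When it does, polynomially many slices determine the limit within a factor of 2, and each infinite component has a decomposition of polynomial period within that factor. Any better constant is PSPACE-hard to achieve and can require an exponential horizon or period.

We have made no attempt to optimize the horizon $10^6n^{13}$, and its true order remains open. We have also not treated the constraints that [4] places on cause and effect variables. Finally, the same question can be asked of treewidth and bandwidth. Is there a constant greater than 1 at which approximating their limits becomes PSPACE-hard, or can the loss from a short unrolling be made arbitrarily small, as it can for the problems of [8]?
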